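# Regression with random design: can a design beat the uniform one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression with known random design on the circle, under the $\mathbb L^p$ risk with $1\le p<\infty$, over uniformly bounded translation invariant classes. We ask whether the uniform design is always the best one. For $p=2$ it is, up to constant factors in the risk and in the sample size and a term $1/n$. For every $p\ne2$, one explicit density beats it by a power of $n$ over a suitable class. For rates slower than $n^{-1/2}$ we determine the largest possible gain in the exponent. Over classes that are also convex and symmetric, the largest ratio of risks at sample size $n$ is $(\ln n)^{\max(p,2)/2}$ for $p\neq 2$, up to powers of $\ln\ln n$. The class achieving this last gain depends on $n$.

**Key Words:** Random design, minimax risk, optimal design, invariance.

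**AMS subject classification:** 62G08, 62K05, 62C20.

## 1 Motivation

The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i. \tag{1.1}$$
The $X_i$ have a known density $g$ on $\mathbb T=\mathbb R/\mathbb Z$, and the $\xi_i$ are standard Gaussian and independent of the design. For $1\le p<\infty$ and a class $\mathcal X$, put
$$\mathcal R_n(\mathcal X,g)=\inf_{\hat f}\sup_{f\in\mathcal X}\mathbb E_f\int_0^1|\hat f-f|^p .$$
We write $\mathbf 1$ for the uniform density.

Chesneau (2006) studies this risk over Besov balls. He gives conditions on $g$ that preserve the rates of the uniform design, and he shows that a vanishing density can spoil them. His Remark 3.1 points out that the lower bounds hold for *every* $g$. Thus no design has a better rate than $\mathbf 1$, apart from a logarithmic gap left in the critical case. The proof uses a concentration property of wavelets, but the conclusion looks like a consequence of symmetry. If neither the class nor the loss distinguishes one point from another, why should uneven sampling help?

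For linear models and convex criteria, this reasoning is the invariance theorem of Kiefer (1959). Optimality properties of the uniform design in nonparametric models appear in Xie and Fang (2000) and Biedermann and Dette (2000). Lower bounds valid for all designs over particular smoothness classes go back to Ibragimov and Khasminskii (1982). Densities with zeros are studied by Antoniadis et al. (2014), and gains from *sequential* sampling by Castro et al. (2005). We know of no work that decides whether the invariance principle holds for the unrestricted minimax risk over a general invariant class.

We show that it holds for $p=2$ and fails for every other $p$, and we measure the failure. The case $p=2$ follows from the local entropy theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999); see also Prasadan and Neykov (2024). Our main results concern $p\ne2$.

The counterexamples borrow from secret sharing (Shamir, 1979) and wiretap coding (Wyner, 1975). The regression function has two parts. The first carries the $\mathbb L^p$ loss. The second is small in $\mathbb L^p$ but large in $\mathbb L^2$, and it encodes the first. The code can be read from clusters of very close design points, which the uniform design does not produce. For convex classes, the code must also survive arbitrary mixtures of functions and of their translates.

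Section 2 introduces the classes and some basic inequalities. Section 3 states and proves the theorems. The two constructions and the proofs of the lemmas are in Section 4.

## 2 Invariant classes and basic inequalities

We set $p_-=\min(p,2)$, $p_+=\max(p,2)$ and $f_\tau=f(\cdot-\tau)$. Norms and inner products refer to Lebesgue measure, and $I$ denotes mutual information. The positive constants $c,C$ may change from line to line. Estimators are clipped to $[-1,1]$. We leave aside classes with a single element up to null sets, so minimax risks are positive.

### 2.1 Classes and designs

**Definition 2.1.** *An invariant class is a set of Borel functions $\mathbb T\to[-1,1]$ that is stable under all translations. An invariant ball is an invariant class that is convex and stable under $f\mapsto-f$.*

Periodic Besov, Sobolev and Hölder balls, intersected with $\{|f|\le1\}$, are invariant balls.

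**Definition 2.2.** *The density $g_*$ is $\frac12$-periodic and equals $\big(2x\ln^2(e/2x)\big)^{-1}$ on $(0,\frac12]$.*

It is bounded below by $e/4$. For $0<w\le1/(2e)$, it satisfies
$$1/g_*\le Cw\ln^2(1/w)\quad\text{on }[0,w]\cup[\tfrac12,\tfrac12+w]. \tag{2.1}$$

### 2.2 Basic inequalities

Let $V=\varphi(X_1)(\xi_1+h(X_1))$, with $|\varphi|\le1$ and $|h|\le2$. The inequality $e^z-1-z\le z^2e^{|z|}$ gives an absolute constant $A\geq1$ such that
$$\mathbb E\,e^{\lambda(V-\mathbb EV)}\le\exp\big(A\lambda^2\,\mathbb E\varphi(X_1)^2\big),\qquad|\lambda|\le1. \tag{2.2}$$
In particular, under the uniform design, $T(\varphi)=n^{-1}\sum_iY_i\varphi(X_i)$ satisfies, for every bounded $\varphi$,
$$\mathbb P_f\big(|T(\varphi)-\langle f,\varphi\rangle|>t\big)\le2\exp\big(-cn\min(t^2/\|\varphi\|_2^2,\;t/\|\varphi\|_\infty)\big). \tag{2.3}$$

A *sign* is a uniform variable on $\{-1,1\}$. Let $\Sigma$ be a sum of at most $N$ products of two distinct members of a family of independent signs, each member occurring at most twice. The bounded differences inequality gives
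$$\mathbb P(|\Sigma|>\eta N)\le2e^{-c\eta^2N}. \tag{2.4}$$

**Lemma 2.1 (Random translation).** *Let $h$ be a random element of an invariant class $\mathcal X$, with values in a finite-dimensional space. Let $\tau$ be uniform and independent of $h$. Let $S$ consist of $\tau$ and of $n$ observations with design $g$ and regression function $h_\tau$. Then $I(h;S)\le\frac n2\mathbb E\|h-f_0\|_2^2$ for every bounded $f_0$. Moreover, some $\hat h(S)$ satisfies $\mathbb E\|\hat h-h\|_p^p\le2\mathcal R_n(\mathcal X,g)$.*

**Lemma 2.2 (Packing).** *Let $\mathcal X$ be an invariant class with $20\mathcal R_n(\mathcal X,g)\le(\delta/2)^p$. If $M$ elements of $\mathcal X$ have mutual $\mathbb L^p$ distances larger than $\delta$ and lie within $\mathbb L^2$ distance $\rho$ of a bounded function, then $\ln M\le2n\rho^2$.*

**Lemma 2.3 (Least squares).** *For a Borel set $W$, put $\|h\|_W^2=\int_Wh^2g$ and $Q(h)=\sum_i(Y_i-h(X_i))^21_W(X_i)$. If $f,h,h^\circ$ are bounded by $1$ and $\|h-f\|_W\ge2\|h^\circ-f\|_W$, then*
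$$\mathbb P_f(Q(h)\le Q(h^\circ))\le\exp(-cn\|h-f\|_W^2).$$

In all our trees, nodes of the same level have equally many children. Level $k\geq 1$ has $N_k$ nodes, and $N_1$ is even. The root is not counted as a node. We write $v\preceq w$ if $v$ is $w$ or an ancestor of $w$.

**Lemma 2.4 (Hiding).** *Attach a random function $\Phi_v$ to each node of a finite tree. For each leaf $w$, suppose that $f_w=f_0+\sum_{v\preceq w}\Phi_v$ is bounded by $1$, where $f_0$ is deterministic.*

*Assume that $\mathbb T$ is partitioned into at least $100n^2$ sets of equal measure with the following property. Whenever $x_1,\dots,x_n$ lie in different sets, the variables $\Phi_v(x_i)$ are independent and centered, with laws depending only on $x_i$ and on the level of $v$. Put $\epsilon_k=\mathbb E\|\Phi_v\|_2^2$ for $v$ at level $k$, and assume that*
$$\sum_kN_k^{-1}\exp\big(28n(\epsilon_1+\dots+\epsilon_k)\big)\le10^{-4}.$$
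*Then, with probability at least $1/2$, every class containing all the $f_w$ satisfies $\mathcal R_n(\mathcal X,\mathbf 1)\ge(\Delta/2)^p/4$. Here $\Delta$ is the minimum of $\|f_w-f_{w'}\|_p$ over leaves with different ancestors at level $1$.*

## 3 Minimax study over invariant classes

**Theorem 3.1.** *Let $p=2$. There are an absolute integer $K$ and an absolute constant $C$ such that, for every invariant class, every density $g$ and every $n$,*
$$\mathcal R_{Kn}(\mathcal X,\mathbf 1)\le C\big(\mathcal R_n(\mathcal X,g)+n^{-1}\big).$$

For $0<a<1/2$, define
$$b=a\,\max\Big(ap_-,\ \frac{1+ap_-}{1+ap_+}\Big).$$
We have $b<a$ whenever $p\ne2$. For instance, $p=1$ and $a=1/3$ give $b=4/15$. For $p>2$ the formula has an elbow at $a=(2p)^{-1/2}$.

**Theorem 3.2.** *Let $1\le p<\infty$, $p\ne2$ and $0<a<1/2$.*

*(i) If an invariant class and a density satisfy $\mathcal R_n(\mathcal X,g)=O(n^{-ap})$, then $\mathcal R_n(\mathcal X,\mathbf 1)=O(n^{-bp})$.*

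*(ii) There is an invariant class of continuous functions such that, for all $n\ge2$,*
$$\mathcal R_n(\mathcal X,g_*)\le C\Big(\frac{\ln^3n}{n}\Big)^{ap}\qquad\text{and}\qquad\mathcal R_n(\mathcal X,\mathbf 1)\ge c\,n^{-bp}.$$

Since $b$ is continuous in $a$, the exponent in (i) cannot be improved.

Now let $\Gamma_n$ be the supremum of $\mathcal R_n(\mathcal X,\mathbf 1)/\mathcal R_n(\mathcal X,g)$ over all invariant balls and all densities.

**Theorem 3.3.** *For $p=2$, we have $1\le\Gamma_n\le C$. For $1<p<\infty$, $p\ne2$ and $n$ large,*
$$c\Big(\frac{\ln n}{\ln\ln n}\Big)^{p_+/2}\le\Gamma_n\le C(\ln n)^{p_+/2}.$$
*For $p=1$ and $n$ large, $c\ln n/(\ln\ln n)^2\le\Gamma_n\le C\ln n$. The constants depend only on $p$. For $p\neq2$, the lower bounds are obtained with $g=g_*$ and a ball depending on $n$.*

### 3.1 Proofs of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.** Take any $\delta$ with $\delta^2\ge80\mathcal R_n(\mathcal X,g)+1/n$. Let $\mathcal N$ be a maximal subset of $\mathcal X$ with mutual $\mathbb L^2$ distances larger than $\delta$. By Lemma 2.2, $\mathcal N$ is finite and has at most $\exp(2n\rho^2)$ points within distance $\rho$ of $f$.

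Let $\tilde f$ be the least squares estimator over $\mathcal N$, based on $Kn$ uniform observations. Some $h^\circ\in\mathcal N$ is within $\delta$ of $f$. For $k\ge1$ and $K$ large, Lemma 2.3 gives
$$\mathbb P_f\big(2^k\delta<\|\tilde f-f\|_2\le2^{k+1}\delta\big)\le e^{(8-cK)4^kn\delta^2}\le e^{-4^kn\delta^2}. \tag{3.1}$$
Since $n\delta^2\ge1$, summing over $k$ yields $\mathbb E_f\|\tilde f-f\|_2^2\le C\delta^2$. □

**Proof of Theorem 3.2.** The definition of $b$ amounts to
$$\kappa:=b/a-ap_-=\max(0,\,1-bp_+). \tag{3.2}$$

*Proof of the upper bound (i).* Under $g$, the minimax $\mathbb L^2$ risk is $O(n^{-ap_-})$. This follows from Jensen's inequality if $p>2$, and from boundedness if $p<2$. By (3.1), half of a uniform sample gives an estimator $\tilde f$, with finitely many values, such that
$$\|\tilde f-f\|_2\le\rho:=Cn^{-ap_-/2}$$
outside an event of probability $C\exp(-cn^{1-ap_-})$. We condition on this half of the sample and assume that the inequality holds.

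Put $\delta=K'n^{-b}$, with $K'$ a large constant. Let $\mathcal N$ be a maximal subset of $\{h\in\mathcal X:\|h-\tilde f\|_2\le\rho\}$ with mutual $\mathbb L^p$ distances larger than $\delta$. Lemma 2.2, applied with sample size $\lceil C\delta^{-1/a}\rceil$, gives
$$\ln|\mathcal N|\le C(K')^{-1/a}n^\kappa .$$
If $\kappa=0$, then $\mathcal N$ has one element for $K'$ large, and this element is within $\delta$ of $f$.

If $\kappa>0$, we use a minimum distance estimator in the manner of Yatracos (1985). For distinct $h,h'\in\mathcal N$, let
$$\varphi=\operatorname{sgn}(h-h')\,|h-h'|^{p-1}\big/\|h-h'\|_p^{p-1}.$$
This function has norm $1$ in the dual of $\mathbb L^p$, and $\langle h-h',\varphi\rangle=\|h-h'\|_p$. Moreover, $\|\varphi\|_\infty\le(2/\delta)^{p-1}$ and $\|\varphi\|_2^2\le(2/\delta)^{p_+-2}$.

Compute $T(\varphi)$ from the second half of the sample. By (2.3), all the errors $|T(\varphi)-\langle f,\varphi\rangle|$ are at most $\delta$, except with probability
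$$2|\mathcal N|^2e^{-cn\delta^{p_+}}\le2e^{-n^\kappa}.$$
Let $\hat f\in\mathcal N$ minimize $\max_\varphi|T(\varphi)-\langle\hat f,\varphi\rangle|$, and let $h^\circ\in\mathcal N$ be within $\delta$ of $f$. On the good event the criterion is at most $2\delta$ at $h^\circ$. Hence $\|\hat f-h^\circ\|_p\le4\delta$ and $\|\hat f-f\|_p\le5\delta$. This proves (i).

*Proof of the lower bound (ii).* Let $\mathcal X$ be the union of the classes in the next proposition.

**Proposition 3.1.** *There are an integer $j_0$, which may be taken arbitrarily large, and invariant classes $\mathcal X_j$ of continuous functions, $j\ge j_0$, with the following properties. The constants do not depend on $j_0$.*

1. *Every $f\in\mathcal X_j$ satisfies $\|f-1/j\|_p\le C2^{-bj}$.*
2. *$\mathcal R_{2^j}(\mathcal X_j,\mathbf 1)\ge c2^{-bpj}$.*
3. *$\mathcal R_n(\mathcal X_j,g_*)\le C(\ln^3n/n)^{ap}$ whenever $j\le j_n:=\lceil b^{-1}\log_2n\rceil$.*

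Since $\mathcal R_n$ is nonincreasing in $n$, item 2 gives the bound for the uniform design.

Under $g_*$, put $\hat m=n^{-1}\sum_iY_i/g_*(X_i)$. By (2.2), it is within $C\sqrt{\ln n/n}$ of $\int f$ with probability at least $1-n^{-p}$. Choose $\hat\jmath\in\{j_0,\dots,j_n+1\}$ so that $1/\hat\jmath$ is nearest to $\hat m$. If $j_0$ and $n$ are large and $f\in\mathcal X_j$, item 1 shows that $\hat\jmath=\min(j,j_n+1)$ on this event.

If $\hat\jmath\le j_n$, we use the estimator given by item 3 for $\mathcal X_{\hat\jmath}$. Otherwise we use the constant $\hat m$, whose error is then at most $C\sqrt{\ln n/n}$. This proves (ii). □

**Proof of Theorem 3.3.** *Proof of the upper bound.* Write $R=\mathcal R_n(\mathcal X,g)$. Estimators form a weak-$*$ compact convex subset of an $\mathbb L^\infty$ space, on which each risk is convex and lower semicontinuous. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes risk under $\mathbf 1$ for a finitely supported prior.

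Let $f$ follow this prior. Let $f'$ be a conditionally independent draw from the posterior given the uniform sample, and put $h_0=(f-f')/2\in\mathcal X$. By Jensen's inequality, the Bayes risk is at most $2^p\mathbb E\|h_0\|_p^p$.

Both $f$ and $f'$ have the same joint law with the sample. Insert $T(\varphi)$ between $\langle f,\varphi\rangle$ and $\langle f',\varphi\rangle$, and apply the Cauchy–Schwarz inequality and (2.2). This gives
$$\mathbb E\,e^{\lambda n\langle h_0,\varphi\rangle}\le e^{A\lambda^2n\|\varphi\|_2^2},\qquad|\varphi|\le1,\quad|\lambda|\le1 .$$
Let $S$ be any variable jointly distributed with $h_0$. For each value of $S$, apply the Donsker–Varadhan inequality to the conditional law of $h_0$, with $\varphi=\mathbb E[h_0|S]$ and $\lambda=1/(2A)$. As in Russo and Zou (2016), we obtain
$$n\,\mathbb E\big\|\mathbb E[h_0|S]\big\|_2^2\le4A\,I(h_0;S). \tag{3.3}$$

We now pass $h_0$ repeatedly through the experiment with design $g$. Put $\zeta=(8A)^{-1/2}$ and $S_0=h_0$. Given $h_k$, generate $S_{k+1}$ as in Lemma 2.1 from $\zeta h_k\in\mathcal X$, using fresh randomness, and set $h_{k+1}=\mathbb E[h_k|S_{k+1}]\in\mathcal X$.

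The sequence $(S_k)$ is a Markov chain, so $h_k=\mathbb E[h_0|S_k,S_{k+1},\dots]$. Thus $(h_k)$ is a reverse martingale. By (3.3), data processing and Lemma 2.1,
$$\mathbb E\|h_{k+1}\|_2^2\le\frac{4A}{n}I(h_k;S_{k+1})\le\frac14\mathbb E\|h_k\|_2^2 .$$
Lemma 2.1 also gives an estimator of $h_k$ from $S_{k+1}$ with risk at most $2\zeta^{-p}R$. Conditional expectation is a contraction, so
$$\mathbb E\|h_k-h_{k+1}\|_p^p\le CR .$$
For $p=2$, orthogonality gives $\mathbb E\|h_0\|_2^2\le CR+\frac14\mathbb E\|h_0\|_2^2$, and we are done.

For other $p$, we use the following inequality for real martingale differences $d_1,\dots,d_J$:
$$\mathbb E\Big|\sum_kd_k\Big|^p\le CJ^{p_+/2-1}\sum_k\mathbb E|d_k|^p .$$
It is due to von Bahr and Esseen (1965) for $p\le2$, and it follows from Burkholder (1973) for $p\ge2$. Apply it at each point of $\mathbb T$. Since $\mathbb E\|h_J\|_p^p\le(\mathbb E\|h_J\|_2^2)^{p_-/2}\le2^{-J}$, we get
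$$\mathcal R_n(\mathcal X,\mathbf 1)\le C\big(J^{p_+/2}R+2^{-J}\big).$$

Finally, Lemma 2.2 applied to $\{0,f\}$ shows that $R\ge c\|f\|_p^p$ whenever $f\in\mathcal X$ and $\|f\|_2^2\le1/(4n)$. If all of $\mathcal X$ satisfies this condition, the zero estimator has risk at most $CR$. Otherwise, by scaling, some $f\in\mathcal X$ has $\|f\|_2^2=1/(4n)$, and so $R\ge cn^{-p_+/2}$. We conclude by taking $J=\lceil p_+\log_2n\rceil$.

*Proof of the lower bound.* It follows at once from the next proposition. □

**Proposition 3.2.** *Let $p\ne2$ and let $n$ be large. There are an integer $J\asymp\ln n/\ln\ln n$, a number $\delta>0$ and an invariant ball $\mathcal X$ such that*
$$\mathcal R_n(\mathcal X,\mathbf 1)\ge cJ^{p_+/2}\delta^p,\qquad\mathcal R_n(\mathcal X,g_*)\le\begin{cases}C\delta^p&\text{if }p>1,\\ C\delta\ln J&\text{if }p=1.\end{cases}$$

**Remark 3.1.** *The gain in Theorem 3.2 requires an unbounded density. If $g$ is bounded, rejection sampling turns $Cn$ uniform observations into $n$ observations with design $g$, except with exponentially small probability.*

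**Remark 3.2.** *We have not closed the $\ln\ln n$ gap in Theorem 3.3, and we do not exhibit a single ball that works for all $n$. The theorem does not cover convex classes that are not symmetric.*

## 4 Appendix: proofs of Propositions and technical Lemmas

**Proof of Lemma 2.1.** Given $\tau$, the information is at most the mean Kullback–Leibler divergence from the model with regression function $(f_0)_\tau$. This divergence equals $\frac n2\int(h-f_0)^2(x-\tau)g(x)\,dx$. Integrating in $\tau$ proves the first claim. For the second, estimate $h_\tau$ by a nearly minimax estimator and translate back. □

**Proof of Lemma 2.2.** Let $M\ge2$, and let $h$ be uniform on the $M$ functions. By Lemma 2.1 and Markov's inequality, $S$ identifies $h$ with error probability at most $1/10$. Fano's inequality gives
$$n\rho^2/2\ge I(h;S)\ge0.9\ln M-0.33\ge0.4\ln M. \qquad\square$$

**Proof of Lemma 2.3.** Each term of $Q(h)-Q(h^\circ)$ equals $4\varphi(X_i)\big(\xi_i+(f-\frac{h+h^\circ}2)(X_i)\big)$, where $\varphi=(h^\circ-h)1_W/2$. Its mean is at least $\frac34\|h-f\|_W^2$, and $\mathbb E\varphi(X_i)^2\le\|h-f\|_W^2$. Apply (2.2) with a small negative $\lambda$. □

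**Proof of Lemma 2.4.** We use the second moment method (see Ingster and Suslina, 2003). Split level $1$ into two halves. Let $P_+$ and $P_-$ be the uniform mixtures of the laws of the data over the leaves below each half.

Fix a design whose points lie in different sets of the partition. This fails with probability at most $1/200$. Let $P_*=\bigotimes_iP_{i}$ be the law of $(Y_i)$ under $f_w$, averaged over $\Phi$. It does not depend on $w$. Let $L_w$ be the likelihood ratio of $f_w$ with respect to $P_*$.

Suppose that $w$ and $w'$ share exactly $k$ nodes. Let $z_i$ be the sum of the $\Phi_v(x_i)$ over these nodes, and let $P_{i,z}$ be the averaged law of $Y_i$ given $z_i=z$. By independence,
$$\mathbb E_\Phi\mathbb E_{P_*}[L_wL_{w'}]=\prod_i\big(1+\mathbb E\chi^2(P_{i,z_i},P_i)\big).$$
Let $z_i'$ be an independent copy of $z_i$, so that $|z_i-z_i'|\le2$. Convexity and data processing give
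$$\mathbb E\chi^2(P_{i,z_i},P_i)\le\mathbb E\big(e^{(z_i-z_i')^2}-1\big)\le28\,\mathbb Ez_i^2 .$$
The product is $1$ for $k=0$. For $k\ge1$, its integral over the admissible designs is at most $\exp(28n(\epsilon_1+\dots+\epsilon_k))$.

Two independent uniform leaves of one half share their level $k$ node with probability $2/N_k$. So the $\chi^2$ divergence of either mixture from $P_*$, integrated over $\Phi$ and the admissible designs, is at most $2\cdot10^{-4}$. The expected total variation distance between $P_+$ and $P_-$ is therefore less than $1/4$. With probability at least $1/2$, this distance is at most $1/2$. The reduction of estimation to testing $P_+$ against $P_-$ ends the proof. □

### Proof of Proposition 3.1

*The class.* Put $\nu=2^j$, $\delta=\nu^{-b}$, $\rho^2=\nu^{-ap_-}$ and $M=\nu^{\lceil p\rceil+3}$. Set
$$(Q,\alpha)=(3,\ \nu^{-a}/4)\ \text{ if }p>2,\qquad(Q,\alpha)=(\lceil\nu^{ap}\rceil+2,\ 1/4)\ \text{ if }p<2 .$$
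Cut $[0,\frac12)$ into $M$ groups, indexed by $\mathbb Z_M$, each made of $Q$ cells of length $\ell=1/(2MQ)$. A *bump* of height $y$ in a cell is the tent function with peak value $y$ supported on the first half of the cell.

Take a tree of depth $2$ with $N_1=2^{\lceil K\nu^\kappa\rceil}$ and $N_2=N_12^{\lceil K\nu\rho^2\rceil}$, where $K$ is a large constant. By (3.2), $\ln N_2\le C\nu\rho^2$. All signs below are independent.

- For $v$ at level $1$, the function $u_v$ is $\frac12$-periodic. If $p<2$, it has a bump of height $\pm\delta$ in every cell. If $p>2$, it has bumps of height $\pm\frac14$ in the first $\lceil\delta^pMQ\rceil$ cells. We also draw signs $s_v(i)$, $i\in\mathbb Z_M$.
- For a child $w$ of $v$, we draw signs $\sigma_w(i)$. The function $\psi_w$ satisfies $\psi_w(\cdot+\frac12)=-\psi_w$. In the first two cells of group $i$ it has bumps of heights $\alpha\sigma_w(i)$ and $\alpha\sigma_w(i)s_v(i)$. It vanishes on the other cells.

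Then
$$\|u_v\|_p\asymp\delta,\qquad\|u_v\|_2^2\asymp\delta^{p_+},\qquad\|\psi_w\|_p\asymp\nu^{-a},\qquad\|\psi_w\|_2^2\asymp\alpha^2/Q\asymp\rho^2 .$$
Let $\mathcal X_j$ consist of all translates of the functions $f_w=1/j+u_v+\psi_w$. Item 1 is clear.

Put $d=\lceil K'j\nu^\kappa\rceil$, with $K'$ large compared with $K$. By (2.4) and a union bound, the following hold with probability tending to $1$ as $j\to\infty$.

- **(a)** For $(v,t)\ne(v',t')$, we have $s_v(t+i)\ne s_{v'}(t'+i)$ for at least $d/4$ indices $1\le i\le d$.
- **(b)** For $w\ne w'$, the sequences $\sigma_w$ and $\sigma_{w'}$ agree in between $M/4$ and $3M/4$ places.
- **(c)** For $v\ne v'$, at least a quarter of the bumps of $u_v$ and $u_{v'}$ differ.

*The uniform design.* Apply Lemma 2.4 with $n=\nu$, $\Phi_v=u_v$ and $\Phi_w=\psi_w$. Each set of the partition is a group together with its translate by $\frac12$. The hypothesis on the $N_k$ holds for $K$ large, because $\nu\delta^{p_+}\le\nu^\kappa$. We fix signs that satisfy (a), (b), (c) and the conclusion of the lemma.

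For a function $h$, write $h^\pm=(h\pm h(\cdot+\frac12))/2$. By (c), leaves with different parents satisfy
$$\|f_w-f_{w'}\|_p\ge\|(f_w-f_{w'})^+\|_p\ge c\delta .$$
This gives item 2.

*Two stability inequalities.* Let $W=[0,(d+4)Q\ell]+\{0,\frac12\}$. We claim that, for $f,f'\in\mathcal X_j$,
$$\|(f-f')^+\|_p\le C\delta\min\Big(1,\ \frac1\rho\Big(\frac1{|W|}\int_W(f-f')^2\Big)^{1/2}\Big), \tag{4.1}$$
$$\|(f-f')^-\|_p\le C\nu^{-a}\min\big(1,\ \|f-f'\|_2/\rho\big). \tag{4.2}$$
The parts $+$ and $-$ are orthogonal both on $W$ and on $\mathbb T$. So we may bound the integrals from below using only the parts $-$.

Let $f$ and $f'$ be translates of $f_w$ and $f_{w'}$, whose parents are $v$ and $v'$. Write their relative shift as $(t+\theta)\ell$, with $t\in\mathbb Z_{2MQ}$ and $|\theta|\le\frac12$. Pair the bumps of $f^-$ and $f'^-$ that are offset by $\theta\ell$, allowing height zero. Distinct pairs have disjoint supports. A pair with heights $y,y'$ contributes at least
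$$c\ell\big((y-y')^2+\theta^2(y^2+y'^2)\big)$$
to the squared $\mathbb L^2$ distance, because the correlation of the two tents lies in $[0,1-c\theta^2]$. Each half of $W$ contains $d$ consecutive groups of $f'$ together with their partners. There are three cases.

1. If $Q$ does not divide $t$, then every group has a nonzero bump paired with a zero one, since $Q\ge3$.
2. Suppose that $Q$ divides $t$ and that $(v,\,t/Q\bmod M)\ne(v',0)$. By (a), the products of the two heights differ in at least $d/4$ groups. Each such group contains a pair with opposite heights.
3. Otherwise $v=v'$ and $t\in\{0,MQ\}$, so that $\|(f-f')^+\|_p\le C\delta|\theta|$.

The mean square of $f-f'$ on $W$ is at least $c\rho^2$ in the first two cases, and at least $c\rho^2\theta^2$ in the third. This proves (4.1).

These bounds hold for every translate of $W$, and hence on $\mathbb T$. In the third case, (b) gives $\|f-f'\|_2^2\ge c\rho^2$ unless $w=w'$ and $t=0$. In that remaining situation, $\|(f-f')^-\|_p\le C\nu^{-a}|\theta|$. This proves (4.2).

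*The design $g_*$.* Let $j\le j_n$. Restrict the translations to a grid of mesh $\ell/n$. The resulting set approximates $\mathcal X_j$ within $C/n$ in the supremum norm, and it has at most $\exp(C(\nu\rho^2+\ln n))$ elements. The restriction of an element to $W$ is determined by the translation, by $v$ and by at most $d+5$ signs. So there are at most $\exp(C(d+\ln n))$ such restrictions.

Let $\hat f_1$ and $\hat f_2$ be least squares estimators over this set, computed on $W$ and on $\mathbb T$ respectively. By Lemma 2.3 and a union bound, with probability at least $1-n^{-p}$,
$$\int_W(\hat f_1-f)^2g_*\le C\,\frac{d+\ln n}n,\qquad\int(\hat f_2-f)^2g_*\le C\,\frac{\nu\rho^2+\ln n}n .$$
By (2.1), $g_*\ge c/(j^2|W|)$ on $W$. Also $\nu^\kappa/\rho^2=\nu^{b/a}$, and $\min(1,\sqrt z)\le z^a$ for $z>0$. So (4.1) and (4.2) give
$$\|\hat f_1^++\hat f_2^--f\|_p\le C\nu^{-b}\Big(\frac{\nu^{b/a}\ln^3n}n\Big)^a+C\nu^{-a}\Big(\frac{\nu\ln n}n\Big)^a\le C\Big(\frac{\ln^3n}n\Big)^a .$$
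This proves item 3. □

### Proof of Proposition 3.2

The ball will be the absolutely convex hull of the translates of sums along the paths of a tree. Related hulls are studied by Lifshits and Linde (2011). The next lemma says that the weight of a node is nearly determined by the sum of the cubes of the weights of its children. The total error does not grow with the depth.

**Lemma 4.1.** *Let $\lambda$ be a real function on the leaves with $\|\lambda\|_1\le1$. Put*
$$\theta(v)=\sum_{w\succeq v}\lambda(w),\qquad\tilde\theta(v)=\Big(\sum_{w\text{ child of }v}\theta(w)^3\Big)^{1/3},$$
*with $\tilde\theta=0$ on the leaves. Then $\sum_v|\theta(v)-\tilde\theta(v)|^\gamma\le9/(\gamma-1)$ for $1<\gamma\le2$.*

*Proof.* Let $F(v)=\sum_{w\succeq v}|\lambda(w)|$. Let $F_*(v)$ be the largest value of $F$ among the children of $v$, attained at $w_*$, with $F_*=0$ on the leaves. For an internal node $v$,
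$$|\theta(v)-\theta(w_*)|\le F(v)-F_*(v),\qquad|\tilde\theta(v)^3-\theta(w_*)^3|\le(F(v)-F_*(v))^3 .$$
Since $|x-y|^3\le4|x^3-y^3|$, we get $|\theta-\tilde\theta|\le3(F-F_*)$. This also holds on the leaves. Moreover,
$$F(v)^\gamma-\sum_{w\text{ child of }v}F(w)^\gamma\ge F(v)\big(F(v)^{\gamma-1}-F_*(v)^{\gamma-1}\big)\ge(\gamma-1)(F(v)-F_*(v))^\gamma .$$
The sum of the left sides over $v$ telescopes to at most $1$. □

**Step 1: parameters.** Put $L=\lceil J^p\rceil$, $\eta=J^{-k_1}$ and $B=J^{k_2}$. The integer $k_1$ is large depending on $p$, and the integer $k_2$ is large depending on $k_1$. Take a tree of depth $J$ with $N_k=2^{B^k}$, and set
$$d_k=20\eta^{-2}B^k\quad(2\le k\le J),\qquad D=3\sum_kd_k .$$
Fix an integer $k_3\ge|1/p-1/2|^{-1}$, and let
$$(m,m')=(D^{-k_3},\,1)\ \text{ if }p>2,\qquad(m,m')=(1/J,\,D^{-k_3})\ \text{ if }p<2 .$$
Put $H=JLD^{k_3+1}$ and $P=DH$, so that $P\le J^{CJ}$. Choose $J=\lfloor c_0\ln n/\ln\ln n\rfloor$, with $c_0$ so small that $P\le n^{1/100}$. Finally let $M=n^3$. For $n$ large, $\ln(MP)\le J^2\le B$.

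Cut $\mathbb T$ into $M$ *periods*, indexed by $\mathbb Z_M$. Cut each period into $D$ *slots*, and each slot into $H$ *cells* of length $\ell=1/(MP)$. We also group the cells of each period into consecutive *blocks* of $L$ cells. Set
$$\alpha^2=10^{-5}\,\frac{\eta^2D}{m'n},\qquad\beta^2=\frac1{mn},\qquad\delta=\beta m^{1/p},\qquad\omega=\frac{m'}{DM}.$$
The choice of $k_3$ ensures that $\alpha(m')^{1/p}\le\delta$.

**Step 2: the ball.** For $1\le r\le D$, let $\chi_r$ equal $\pm1$ on each of the first $m'H$ cells of slot $r$ in period $0$, and let it vanish elsewhere. Thus $\|\chi_r\|_2^2=\omega$. By (2.4), these values can be fixed so that
$$|\langle\chi_r(\cdot-t\ell),\chi_{r'}\rangle|\le\eta\omega\qquad\text{for }t\in\mathbb Z_{MP},\ (r,t)\ne(r',0). \tag{4.3}$$

Allocate to each level $k\ge2$ its own $3d_k$ slots, denoted $r(k,i,l)$ with $1\le i\le d_k$ and $1\le l\le3$. For each $v$ at level $k-1$, draw independent signs $s_v(\mu,i)$, $\mu\in\mathbb Z_M$, $i\le d_k$. For each child $w$ of $v$, draw further independent signs $\sigma_w(\mu,i,1)$ and $\sigma_w(\mu,i,2)$, and define
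$$\sigma_w(\mu,i,3)=\sigma_w(\mu,i,1)\,\sigma_w(\mu,i,2)\,s_v(\mu,i),$$
$$\psi_w=\alpha\sum_{\mu,i,l}\sigma_w(\mu,i,l)\,\chi_{r(k,i,l)}(\cdot-\mu/M).$$
At level $1$, put $\psi_v=0$.

Next we define sets $E_k$ of measure $m$. If $p>2$, every $E_k$ consists of the first $mP$ cells of each period. If $p<2$, the set $E_k$ consists of the $k$-th stretch of $P/J$ cells of each period. For $v$ at level $k$, let $u_v$ equal $\pm\beta$, independently, on each block of $E_k$, and let it vanish elsewhere. Then $\|u_v\|_p=\delta$ and $\|u_v\|_2^2=1/n$.

For a leaf $w$, put $f_w=\sum_{v\preceq w}(u_v+\psi_v)$. Different levels use different slots, so
$$\Big\|\sum_{v\preceq w}\psi_v\Big\|_p\le\delta,\qquad\|f_w\|_\infty\le\alpha+J\beta\le CP\alpha\le1. \tag{4.4}$$
Let $\mathcal X$ be the absolutely convex hull of all translates of the $f_w$.

Put $q=\lceil p/2\rceil$. With probability tending to $1$, the following hold.

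- **(a)** If $v_1,\dots,v_s$ are distinct, $1\le s\le2q$, and the $u_{v_i}$ have the same support, then $|\int u_{v_1}\cdots u_{v_s}|\le\eta\beta^sm$.
- **(b)** For $t\in\mathbb Z_{MP}$, we have $|\langle u_v(\cdot-t\ell),u_{v'}\rangle|\le\eta\beta^2m$, unless $v=v'$ and $|t|<L$.
- **(c)** For $v$ at level $k-1$ and $w_1,w_2,w_3$ at level $k$, consider the average
$$\frac1{d_k}\sum_is_v(\mu,i)\prod_{l=1}^3\sigma_{w_l}(\mu_l,i,l).$$
It equals $1$ if $w_1=w_2=w_3$ is a child of $v$ and $\mu_1=\mu_2=\mu_3=\mu$. Otherwise its absolute value is at most $\eta$.

For (a) and (b), there are at least $n^3$ blocks in each support and at most $e^{CP}$ conditions. We use Hoeffding's inequality for (a). For (b), we use (2.4) when $L$ divides $t$, and linear interpolation otherwise. In the nontrivial case of (c), the summands are independent signs. Each condition then fails with probability at most $2e^{-10B^k}$, and there are at most $(MN_k)^4\le e^{8B^k}$ conditions.

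**Step 3: the uniform design.** Apply Lemma 2.4 to the partition into periods, with $\Phi_v=u_v+\psi_v$. We have $n\epsilon_k\le1+6\cdot10^{-4}B^k$. Hence $28n(\epsilon_1+\dots+\epsilon_k)\le B^k/4$, and the lemma applies. We fix signs that satisfy its conclusion together with (a), (b), (c).

Take two leaves with disjoint paths, and consider the difference of their $u$-parts. If $p>2$, its mean square on the common support is at least $J\beta^2$, by (a). If $p<2$, its absolute value is $2\beta$ on at least a quarter of each $E_k$, again by (a). In both cases, (4.4) gives $\Delta\ge c\delta J^{1/p_-}-2\delta$. Since $p/p_-=p_+/2$, the first bound of the proposition follows.

**Step 4: reading the code under $g_*$.** Let $f\in\mathcal X$, and write $f=U+V$ for its $u$-part and its $\psi$-part. Thus $\|V\|_p\le\delta$. Share the weight of each translate in $f$ between the two neighbouring multiples of $\ell$, by linear interpolation. This gives weights $\lambda(t,w)$, $t\in\mathbb Z_{MP}$, with $\sum|\lambda|\le1$. For each $t$, define $\theta(t,v)$ and $\tilde\theta(t,v)$ from $\lambda(t,\cdot)$ as in Lemma 4.1.

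The function $V$ has the same cell averages as $\sum_{t,v}\theta(t,v)\psi_v(\cdot-t\ell)$. A shift by at most one cell changes $u_v$ on a set of measure at most $2m/L$. Therefore
$$\Big\|U-\sum_{t,v}\theta(t,v)u_v(\cdot-t\ell)\Big\|_p\le CJL^{-1/p}\delta\le C\delta. \tag{4.5}$$

For $0\le t<P$, consider the weighted empirical coefficients
$$Z_{t,r}=\frac1{\alpha\omega n}\sum_{j=1}^n\frac{Y_j\,\chi_r(X_j-t\ell)}{g_*(X_j)} .$$
They involve only design points in $[0,2/M]$, where $1/g_*\le C\ln^2n/M$ by (2.1). For $r=r(k,i,l)$, put
$$y_{t,r}=\sum_\mu\ \sum_{w\text{ at level }k}\theta(t-\mu P,w)\,\sigma_w(\mu,i,l),\qquad z_{t,r}=\frac{\langle U,\chi_r(\cdot-t\ell)\rangle}{\alpha\omega}.$$
Note that $|y_{t,r}|\le1$. The support of $\chi_r(\cdot-t\ell)$ meets at most two slots of any translate. So (4.3) gives
$$|\mathbb EZ_{t,r}-y_{t,r}-z_{t,r}|\le2\eta .$$
Each $|u_v|$ is $1/M$-periodic, so the integral of $U^2$ over an interval of length $1/M$ is at most $J^2/(nM)$. Since $\alpha^2\omega=10^{-5}\eta^2/(nM)$, Bessel's inequality yields
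$$\sum_rz_{t,r}^2\le CJ^2/\eta^2. \tag{4.6}$$

Given the design, the $Z_{t,r}$ are Gaussian, and for fixed $t$ they are independent in $r$. Denote their conditional means by $\bar Z_{t,r}$. By (4.4), both $f\chi_r(\cdot-t\ell)/(\alpha\omega g_*)$ and $\chi_r^2(\cdot-t\ell)/(\omega g_*)$ are bounded by $CP^2\ln^2n$. We apply Hoeffding's inequality to their empirical means. Outside a set of designs of probability $e^{-\sqrt n}$, we obtain, for all $t$ and $r$,
$$|\bar Z_{t,r}-y_{t,r}-z_{t,r}|\le3\eta,\qquad\operatorname{Var}(Z_{t,r}\mid X)\le\frac{C\ln^2n}{\alpha^2\omega nM}\le\frac{C\ln^2n}{\eta^2}.$$
Fix such a design, and put $G=J^4/\eta$. Then $|\bar Z_{t,r}|\le G$. Moreover, all the centered variables $Z_{t,r}-\bar Z_{t,r}$ are at most $G$ in absolute value, except with probability $n^{-p-1}$.

For $v$ at level $k-1$, where $2\le k\le J$, define
$$\Theta(t-\mu P,v)=\frac1{d_k}\sum_is_v(\mu,i)\prod_{l=1}^3Z_{t,r(k,i,l)} .$$
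Truncate the centered variables symmetrically at $G$, which keeps them independent and centered. The summands are then independent and bounded by $8G^3$. Their means are obtained by replacing $Z$ with $\bar Z$. By Hoeffding's inequality, a deviation larger than $\eta$ has probability at most
$$2\exp(-cB^k/G^6)\le2\exp(-JB^{k-1})$$
for $k_2$ large. There are $MPN_{k-1}\le\exp(2B^{k-1})$ statistics at this level, so a union bound applies.

By (4.6) and the Cauchy–Schwarz inequality, replacing $\bar Z$ with $y$ changes the mean by at most $C(\eta+G^3/\sqrt{d_k})\le C\eta$. Now expand the product of the three $y$'s and use (c). With probability at least $1-n^{-p}$, we obtain
$$|\Theta(t,v)-\tilde\theta(t,v)^3|\le C_1\eta\qquad\text{for all }t\in\mathbb Z_{MP}\text{ and all }v, \tag{4.7}$$
where $\Theta=0$ on the leaves.

**Step 5: reconstruction.** Put
$$\hat\theta=\Theta^{1/3}\,1_{\{|\Theta|>2C_1\eta\}},\qquad\hat f=\sum_{t,v}\hat\theta(t,v)\,u_v(\cdot-t\ell).$$
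Assume (4.7). By (4.4) and (4.5), it remains to bound the contributions of $\hat\theta-\tilde\theta$ and of $\tilde\theta-\theta$.

*The contribution of $\hat\theta-\tilde\theta$.* We have $|\hat\theta-\tilde\theta|\le C\eta^{1/3}$ and $|\hat\theta|\le2|\tilde\theta|$. Since $\sum|\tilde\theta|\le J$, it follows that $\sum|\hat\theta-\tilde\theta|\le3J$. Let $\mathcal E=\sum_{t,v}(\hat\theta-\tilde\theta)(t,v)\,u_v(\cdot-t\ell)$. Using (b), we find
$$\|\mathcal E\|_\infty\le3J\beta,\qquad\|\mathcal E\|_2^2\le C\beta^2m\,J^2L\,\eta^{1/3}.$$
For $k_1$ large, this gives $\|\mathcal E\|_p\le\delta$. Indeed, if $p>2$ we use $\|\mathcal E\|_p^p\le\|\mathcal E\|_\infty^{p-2}\|\mathcal E\|_2^2$. If $p<2$ we use $\|\mathcal E\|_p\le\|\mathcal E\|_2\le\beta/J\le\delta$.

*The contribution of $\tilde\theta-\theta$.* Let $(e_v)$ be coefficients on nodes whose functions $u_v$ have the same support. Expand the $2q$-th power of $\sum_ve_vu_v$. The terms in which each node occurs an even number of times sum to a Rademacher moment, and (a) controls the others. Hölder's inequality on the support then gives
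$$\Big\|\sum_ve_vu_v\Big\|_p\le C\delta\big(\|e\|_2+\eta^{1/(2q)}\|e\|_1\big). \tag{4.8}$$

Fix $t$ with $\lambda(t,\cdot)\ne0$, and put $e_v=(\tilde\theta-\theta)(t,v)/\|\lambda(t,\cdot)\|_1$. Let $e^{(k)}$ be the restriction of $e$ to level $k$, so that $\|e^{(k)}\|_1\le2$. We take $k_1\ge2q$, so that $J\eta^{1/(2q)}\le1$.

If $p>2$, then (4.8) and Lemma 4.1 with $\gamma=2$ give $\|\sum_ve_vu_v\|_p\le C\delta$.

If $p<2$, the sets $E_k$ are disjoint, and (4.8) gives
$$\Big\|\sum_ve_vu_v\Big\|_p^p\le C\delta^p\Big(1+\sum_k\|e^{(k)}\|_2^p\Big).$$
For $p>1$, the last sum is at most $\|e\|_p^p\le C$, by Lemma 4.1. For $p=1$, take $\gamma=1+1/\ln J$. The sum is then at most $J^{1-1/\gamma}\|e\|_\gamma\le C\ln J$.

Multiply these bounds on the norm by $\|\lambda(t,\cdot)\|_1$ and sum over $t$, using the triangle inequality. On the event (4.7), we conclude that $\|\hat f-f\|_p\le C\delta$ if $p>1$, and that $\|\hat f-f\|_1\le C\delta\ln J$ if $p=1$. After clipping, the complementary event contributes at most $2^pn^{-p}\le C\delta^p$ to the risk. This completes the proof. □
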